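# A Short Proof of a Corrected Prediction Rule for Kernel Stick-Breaking Processes

Claude

*Autonomous unpublished manuscript*

**Summary.** This article revisits the prediction rule stated by Dunson and Park for the kernel stick-breaking process (KSBP) with identically distributed beta weights and one atom per location. As a conditional distribution, the stated rule is false, already for three subjects. It becomes exact, for any kernel and base measure defining such a process, when its prior tie probabilities are replaced by posterior ones. The stated weights are then the prior means of the true weights. The proof consists of one linear equation and one alternating-sum identity. The same device evaluates the posterior tie probabilities and gives the covariance formula of the KSBP. For a nonatomic base measure, the uncorrected rule holds in every ordering of a sample if and only if the sample splits into independent Dirichlet process samples.

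**Keywords:** Inclusion–exclusion; Nonparametric Bayes; Pólya urn; Random partition; Regeneration; Tie probability.

## 1. Introduction

This article concerns the distribution of a new draw from a kernel stick-breaking process, given earlier draws. The KSBP of Dunson and Park (2008) attaches to each predictor value $\mathbf x\in\mathcal X$ the random probability measure

$$
G_{\mathbf x}=\sum_{h=1}^\infty P_h(\mathbf x)G_h^*,\qquad P_h(\mathbf x)=U_h(\mathbf x)\prod_{l<h}\{1-U_l(\mathbf x)\},\qquad U_h(\mathbf x)=V_hK(\mathbf x,\Gamma_h). \tag{1}
$$

Here $K$ is a kernel, and $V_h$, $\Gamma_h$ and $G_h^*$ are random weights, locations and basis measures, iid in $h$. Subjects $i=1,\ldots,n$ have fixed predictors $\mathbf x_i$ and conditionally independent values $\phi_i\sim G_{\mathbf x_i}$.

For a nonempty set $I$ of subjects, put

$$
\mu_I=\mathrm E\Big\{\prod_{k\in I}U_1(\mathbf x_k)\Big\},\qquad \nu_I=\sum_{\emptyset\ne J\subseteq I}(-1)^{\#J-1}\mu_J,\qquad \omega_I=\frac{\mu_I}{\nu_I}. \tag{2}
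$$

Let $\mathcal N_i$ be the family of subsets of $\{1,\ldots,i\}$ containing $i$ and at least one other element. For an array $c=(c_I)$ and $1\le j<i$, define

$$
w_{i0}(c)=1-\sum_{I\in\mathcal N_i}(-1)^{\#I}c_I,\qquad w_{ij}(c)=\sum_{I\in\mathcal N_i:\,j\in I}\frac{(-1)^{\#I}c_I}{\#I-1}. \tag{3}
$$

The main result of Dunson and Park, their Theorem 4, takes $V_h\sim\mathrm{beta}(1,\lambda)$ and $G_h^*=\delta_{\Theta_h}$ with $\Theta_h\sim G_0$. It asserts that

$$
\Pr(\phi_i\in\cdot\mid\phi_1,\ldots,\phi_{i-1})=w_{i0}(\omega)\,G_0(\cdot)+\sum_{j=1}^{i-1}w_{ij}(\omega)\,\delta_{\phi_j}(\cdot). \tag{4}
$$

All references to their statements and proofs are to the manuscript version of their paper, which we have not compared with the journal text.

Expression (4) cannot be proved as written: Section 4.1 gives a counterexample using their rectangular kernel. We prove that the same expression is exact once each $\omega_I$ is replaced by a posterior probability whose mean is $\omega_I$. This needs no restriction of their model.

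The only derivation of (4) known to us is the original one. It sums a geometric series for $\omega_I$, expands the probability of each possible cluster of subject $i$, collapses a fourfold sum, and ends with an unspecified normalization. It never conditions on the earlier values. In addition, its last display, for $i=3$ and $j=1$, equates $\omega_{13}$ with $\omega_{13}-\omega_{123}$. Our proof needs neither the series nor the cluster probabilities. We write an identity for $\delta_{\phi_i}$ that holds outcome by outcome and take its conditional expectation. The divisor $\#I-1$ arises from averaging $\#I-1$ equal point masses.

The ingredients have precedents. Dunson and Park themselves allocate subjects by Bernoulli trials, as a data augmentation step in their sampler. Conditioning on the first round of trials is the method of Gnedin and Pitman (2005, Example 2) for exchangeable stick-breaking, and our Lemmas 1 and 2 are non-exchangeable versions of their formulas. Analogous formulas are known for the dead leaves model (Matheron, 1968; Gousseau and Roueff, 2003; Pitkow, 2010). Sharing each term of an alternating sum equally among the members of a set is the device behind the Shapley (1953) value.

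Prediction by ratios of partition probabilities is standard (Pitman, 1996). Franzolini et al. (2025) develop it for dependent species sampling models, and also express correlations through tie probabilities. Urns with fixed weights, such as (4), are sequential distance dependent Chinese restaurant processes. Our Proposition 2 is a counterpart of the characterization of marginal invariance for those processes by Blei and Frazier (2011).

Section 2 sets out the assumptions and derives the tie probabilities and the covariance. Section 3 gives the corrected rule. Section 4 examines when (4) is valid, and Section 5 is a discussion. The Appendix contains the proofs.

## 2. Allocation by Random Sets

### 2.1 *Formulation*

Throughout, $K$ is measurable with values in $[0,1]$. The components $V_h\overset{iid}\sim\mathrm{beta}(a,b)$, $\Gamma_h\overset{iid}\sim H$ and $G_h^*\overset{iid}\sim\mathcal Q$ are mutually independent, and $G_0(B)=\mathrm E\{G_1^*(B)\}$. We assume that $\mathrm E\{U_1(\mathbf x)\}>0$ for every $\mathbf x$. This is necessary for (1) to define a probability measure, since otherwise all the $P_h(\mathbf x)$ vanish.

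Let $\xi_{ih}$ be iid uniform variables on $(0,1)$, independent of these components, and set

$$
R_h=\{i:\xi_{ih}<U_h(\mathbf x_i)\},\qquad Z_i=\min\{h:i\in R_h\}.
$$

The random sets $R_1,R_2,\ldots$ are iid and independent of the basis measures. Each $Z_i$ is finite almost surely, because $\Pr(i\in R_1)>0$. Given the components, the $Z_i$ are independent and $Z_i=h$ with probability $P_h(\mathbf x_i)$. Hence the weights in (1) sum to one, and conditionally independent draws $\phi_i\sim G^*_{Z_i}$ have the required joint law.

By the construction and inclusion–exclusion,

$$
\mu_I=\Pr(I\subseteq R_1),\qquad \nu_I=\Pr(I\cap R_1\neq\emptyset)>0. \tag{5}
$$

### 2.2 *Marginal Properties*

Let $T_I$ be the event that all subjects in $I$ have the same value of $Z$.

> **Lemma 1.** For each nonempty set $I$ of subjects, $\Pr(T_I)=\omega_I$.

The case of two subjects gives Theorem 1 of Dunson and Park, which is correct as they state it.

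> **Theorem 1.** Write $\mu(\mathbf x)=\mathrm E\{U_1(\mathbf x)\}$ and $\mu(\mathbf x,\mathbf x')=\mathrm E\{U_1(\mathbf x)U_1(\mathbf x')\}$. For any $\mathcal Q$ and any measurable set $B$,
> $$
> \mathrm E\{G_{\mathbf x}(B)G_{\mathbf x'}(B)\}=\frac{\mu(\mathbf x,\mathbf x')\,\mathrm{Var}\{G_1^*(B)\}}{\mu(\mathbf x)+\mu(\mathbf x')-\mu(\mathbf x,\mathbf x')}+G_0(B)^2 .
> $$

## 3. Ties and Prediction Rules

### 3.1 *The Corrected Rule*

From now on $G_h^*=\delta_{\Theta_h}$ with $\Theta_h\overset{iid}\sim G_0$, as in (4), so that $\phi_i=\Theta_{Z_i}$. Fix $i$ and let

$$
\mathcal F_{i-1}=\sigma(\phi_1,\ldots,\phi_{i-1}),\qquad C=\{j<i:Z_j=Z_i\}.
$$

> **Theorem 2.** Let $\hat\omega_I=\Pr(T_I\mid\mathcal F_{i-1})$ for $I\in\mathcal N_i$. For any $G_0$ and any measurable set $B$, almost surely,
> $$
> \Pr(\phi_i\in B\mid\mathcal F_{i-1})=w_{i0}(\hat\omega)\,G_0(B)+\sum_{j=1}^{i-1}w_{ij}(\hat\omega)\,\delta_{\phi_j}(B). \tag{6}
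> $$
> The weights in (4) are the means of these weights: $\mathrm E\{w_{ij}(\hat\omega)\}=w_{ij}(\omega)$ for $0\le j<i$. Moreover, with $0/0=0$,
> $$
> w_{i0}(\hat\omega)=\Pr(C=\emptyset\mid\mathcal F_{i-1}),\qquad w_{ij}(\hat\omega)=\mathrm E\Big\{\frac{1(j\in C)}{\#C}\,\Big|\,\mathcal F_{i-1}\Big\}\quad(1\le j<i), \tag{7}
> $$
> so both sets of weights are nonnegative and sum to one.

This gives the weights of Dunson and Park an exact meaning. Let subject $i$ name a uniformly chosen earlier member of its cluster, if there is one. Then $w_{ij}(\omega)$ is the prior probability that $j$ is named, and $w_{i0}(\omega)$ is the prior probability that nobody is. Expression (4) treats this choice as independent of the earlier values, which in general it is not.

### 3.2 *Explicit Weights*

Like $\omega_I$, the posterior probabilities $\hat\omega_I$ can be computed from the moments in (2). For a partition $\pi$ of a set $S$ of subjects, let $p(\pi)$ be the probability that grouping $S$ by equal values of $Z$ produces $\pi$. Set $p(\emptyset)=1$.

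> **Lemma 2.** For each partition $\pi$ of a nonempty set $S$,
> $$
> p(\pi)=\frac1{\nu_S}\sum_{A\in\pi}m(A,S)\,p(\pi\setminus\{A\}),\qquad m(A,S)=\sum_{A\subseteq J\subseteq S}(-1)^{\#J-\#A}\mu_J. \tag{8}
> $$

For the rest of the article the $\phi_i$ take values in a standard Borel space, so that ties between them are measurable events. For a partition $\pi$ of $\{1,\ldots,i-1\}$, let $\pi^A$ be obtained by adding $i$ to the block $A$, and $\pi^\emptyset$ by adding the new block $\{i\}$.

> **Theorem 3.** Let $\theta_1,\ldots,\theta_k$ be the distinct values among $\phi_1,\ldots,\phi_{i-1}$, in order of appearance, and let $\rho$ be the partition that they induce. For each $\pi$ refining $\rho$ with $p(\pi)>0$, let $n_c(\pi)$ count the blocks of $\pi$ with value $\theta_c$. Define probabilities on these partitions by
> $$
> q(\pi)\propto p(\pi)\prod_{c=1}^kG_0(\{\theta_c\})^{n_c(\pi)-1},\qquad 0^0=1.
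> $$
> Then, almost surely,
> $$
> \hat\omega_I=\sum_\pi q(\pi)\sum_{A\in\pi:\ I\setminus\{i\}\subseteq A}\frac{p(\pi^A)}{p(\pi)}. \tag{9}
> $$
> If $G_0$ is nonatomic, then $q(\rho)=1$. Writing $\phi_A$ for the common value on block $A$, rule (6) then becomes
> $$
> \Pr(\phi_i\in\cdot\mid\mathcal F_{i-1})=\frac{p(\rho^\emptyset)}{p(\rho)}G_0(\cdot)+\sum_{A\in\rho}\frac{p(\rho^A)}{p(\rho)}\delta_{\phi_A}(\cdot). \tag{10}
> $$

## 4. The Rule with Fixed Weights

### 4.1 *A Counterexample*

Take $\mathcal X=[0,1]$, $K(x,\Gamma)=1(|x-\Gamma|<1/2)$, $H$ uniform on $[-1/2,3/2]$, $V_h\sim\mathrm{beta}(1,1)$ and $G_0$ nonatomic. This is the setting of Theorem 2 of Dunson and Park, with $\psi=1/2$ and $\lambda=1$. For $(x_1,x_2,x_3)=(0,1/2,1)$,

$$
\mu_1=\mu_2=\mu_3=\tfrac14,\qquad \mu_{12}=\mu_{23}=\tfrac1{12},\qquad \mu_{13}=\mu_{123}=0.
$$

Thus $\omega_{12}=\omega_{23}=1/5$ and $\omega_{13}=\omega_{123}=0$.

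According to (4), the conditional law of $\phi_3$ is $\frac45G_0+\frac15\delta_{\phi_2}$, whether or not $\phi_1=\phi_2$. This would give $\Pr(\phi_1=\phi_2=\phi_3)=1/25$. However, no location is at distance less than $1/2$ from both $0$ and $1$, so $\Pr(\phi_1=\phi_3)=0$. Hence (4) is false.

The correct law, from (10), is $G_0$ when $\phi_1=\phi_2$ and $\frac34G_0+\frac14\delta_{\phi_2}$ otherwise. The mean weight on $\delta_{\phi_2}$ is $\frac45\cdot\frac14=\frac15$, as Theorem 2 requires.

### 4.2 *Range of Validity*

Rule (4) is correct for $i\le2$. Indeed, $\phi_1$ is independent of $(Z_1,Z_2)$, so $\hat\omega_{12}=\omega_{12}$. At the third step it imposes a severe constraint.

> **Proposition 1.** Suppose that $0<G_0(B)<1$ for some $B$. If (4) holds at $i=3$, then
> $$
> (1+\omega_{12})\,\omega_{123}=2\omega_{12}\omega_{13}=2\omega_{12}\omega_{23}. \tag{11}
> $$
> If it holds at $i=3$ for every choice of predictors, then each pair $\mathbf x,\mathbf x'$ satisfies either $K(\mathbf x,\Gamma_1)K(\mathbf x',\Gamma_1)=0$ almost surely, or $K(\mathbf x,\Gamma_1)=K(\mathbf x',\Gamma_1)$ almost surely.

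In particular, (4) fails for some sample of size three when the kernel is Gaussian, $H$ has a density and $\mathcal X$ has more than one point.

> **Proposition 2.** Let $G_0$ be nonatomic. Rule (4) holds for all $i\le n$, in every ordering of the $n$ subjects, if and only if the subjects can be divided into groups with the following property: the groups are independent, and the values in group $g$ have the law of a sample from $DP(\lambda_gG_0)$ for some $0<\lambda_g<\infty$.

Here a sample from the Dirichlet process $DP(\lambda G_0)$ is the exchangeable sequence of Blackwell and MacQueen (1973). After $m$ draws, its prediction rule gives weight $\lambda/(\lambda+m)$ to $G_0$ and weight $1/(\lambda+m)$ to each earlier draw.

## 5. Discussion

The corrected rule and its relation to the original weights rest only on Lemma 1 and the identity (A2) below. The proofs of Theorems 1–3 use neither the beta distribution nor the product form $V_hK(\mathbf x,\Gamma_h)$. They apply whenever the vectors $\{U_h(\mathbf x_i)\}_{i\le n}\in[0,1]^n$ are iid in $h$, have positive means and are independent of the basis measures.

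The sampler that Dunson and Park implement conditions on the weights and locations and does not use (4), so the correction does not affect it. A collapsed Gibbs sampler for the KSBP should use (6) or (10). Recursion (8) visits every subfamily of the blocks of $\pi$, and we make no claim that it is efficient for large samples.

## Appendix

**Proof of Lemma 1.**

If $R_1$ contains $I$, then $T_I$ occurs. If $R_1$ meets $I$ without containing it, then $T_I$ fails. If $R_1$ misses $I$, then $T_I$ is decided in the same way by $(R_2,R_3,\ldots)$, which is independent of $R_1$ and distributed as the whole sequence. By (5),

$$
\Pr(T_I)=\mu_I+(1-\nu_I)\Pr(T_I),
$$

so $\Pr(T_I)=\mu_I/\nu_I$. ∎

**Proof of Theorem 1.**

Take two subjects with predictors $\mathbf x$ and $\mathbf x'$. Conditioning on the components in (1) shows that the left side equals $\mathrm E\{G^*_{Z_1}(B)G^*_{Z_2}(B)\}$. The basis measures are iid and independent of $(Z_1,Z_2)$, so this is

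$$
G_0(B)^2+\Pr(Z_1=Z_2)\,\mathrm{Var}\{G_1^*(B)\}.
$$

Now apply Lemma 1. ∎

**Proof of Theorem 2.**

For $I\in\mathcal N_i$, the event $T_I$ occurs exactly when $I\setminus\{i\}\subseteq C$. The binomial theorem therefore gives

$$
\sum_{I\in\mathcal N_i}(-1)^{\#I}1(T_I)=\sum_{\emptyset\ne D\subseteq C}(-1)^{\#D+1}=1(C\neq\emptyset). \tag{A1}
$$

Multiply by $\delta_{\phi_i}(B)$, which on $T_I$ equals the average of $\delta_{\phi_j}(B)$ over $j\in I\setminus\{i\}$. This yields

$$
\delta_{\phi_i}(B)=1(C=\emptyset)\,\delta_{\phi_i}(B)+\sum_{I\in\mathcal N_i}\frac{(-1)^{\#I}1(T_I)}{\#I-1}\sum_{j\in I\setminus\{i\}}\delta_{\phi_j}(B). \tag{A2}
$$

Take conditional expectations given $\mathcal F_{i-1}$. In the sum, this replaces $1(T_I)$ by $\hat\omega_I$ and produces $\sum_{j}w_{ij}(\hat\omega)\delta_{\phi_j}(B)$.

Given any values of $Z_1,\ldots,Z_i$ with $C=\emptyset$, the atom $\phi_i=\Theta_{Z_i}$ has law $G_0$ and is independent of $\phi_1,\ldots,\phi_{i-1}$. The first term thus contributes $\Pr(C=\emptyset\mid\mathcal F_{i-1})G_0(B)$, and this probability equals $w_{i0}(\hat\omega)$ by (A1). This proves (6) and the first part of (7).

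The statement about means follows because the maps (3) are affine and $\mathrm E(\hat\omega_I)=\omega_I$ by Lemma 1.

Finally, consider the coefficient of $\delta_{\phi_j}(B)$ in the sum in (A2). It is zero for $j\notin C$ and, by symmetry, the same for all $j\in C$. By (A1) these coefficients add up to $1(C\ne\emptyset)$. Each therefore equals $1(j\in C)/\#C$, which gives the second part of (7). ∎

**Proof of Lemma 2.**

For nonempty $A\subseteq S$, expanding the second product below gives

$$
\Pr(R_1\cap S=A)=\mathrm E\Big[\prod_{k\in A}U_1(\mathbf x_k)\prod_{k\in S\setminus A}\{1-U_1(\mathbf x_k)\}\Big]=m(A,S). \tag{A3}
$$

On this event $A$ is a block, and the other blocks form the partition of $S\setminus A$ generated by $(R_2,R_3,\ldots)$. If $R_1$ misses $S$, that sequence generates the whole partition. Hence

$$
p(\pi)=\sum_{A\in\pi}m(A,S)\,p(\pi\setminus\{A\})+(1-\nu_S)\,p(\pi),
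$$

which is (8). ∎

**Proof of Theorem 3.**

Let $\Pi$ be the partition of $\{1,\ldots,i-1\}$ by equal values of $Z$. Given $Z_1,\ldots,Z_i$, the earlier values are obtained by assigning independent $G_0$ draws to the blocks of $\Pi$. They are therefore conditionally independent of $C$ given $\Pi$. The set $C$ is empty or a block of $\Pi$, so on the event $\Pi=\pi$,

$$
\Pr(C=A\mid\Pi,\mathcal F_{i-1})=p(\pi^A)/p(\pi),\qquad A\in\pi\cup\{\emptyset\}. \tag{A4}
$$

Given $\Pi=\pi$, a specified coarser or equal partition $\rho$ with distinct values $(\theta_1,\ldots,\theta_k)$ has density $\prod_cG_0(\{\theta_c\})^{n_c(\pi)-1}$ with respect to $G_0^{\otimes k}$. To see this, note that within the $c$th block of $\rho$ the first block of $\pi$ draws $\theta_c$, and the other $n_c(\pi)-1$ blocks must repeat it. Bayes' formula now gives $\Pr(\Pi=\pi\mid\mathcal F_{i-1})=q(\pi)$.

Since $T_I=\{I\setminus\{i\}\subseteq C\}$, averaging (A4) under $q$ proves (9). If $G_0$ is nonatomic, then $\Pi=\rho$ almost surely, and substituting (A4) in (7) and (6) gives (10). ∎

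**Proof of Proposition 1.**

Put $f_j=\delta_{\phi_j}(B)-G_0(B)$ and $\sigma^2=G_0(B)\{1-G_0(B)\}>0$. Then $\mathrm E(f_j^2)=\sigma^2$, and Theorem 1 gives $\mathrm E(f_jf_k)=\sigma^2\omega_{jk}$ for $j\ne k$. Because its weights sum to one, (4) at $i=3$ implies

$$
\mathrm E(f_3\mid\mathcal F_2)=(\omega_{13}-\omega_{123}/2)f_1+(\omega_{23}-\omega_{123}/2)f_2 .
$$

Multiplying by $f_1$ and taking expectations gives $(1+\omega_{12})\omega_{123}=2\omega_{12}\omega_{23}$. Using $f_2$ instead gives the other equality in (11).

For the second claim, write $\omega(\mathbf x,\mathbf x')=\mathrm E\{\sum_hP_h(\mathbf x)P_h(\mathbf x')\}$ for the probability that two subjects with these predictors have the same $Z$. If the first alternative fails, then $\omega(\mathbf x,\mathbf x')>0$. Applying (11) to the predictors $(\mathbf x,\mathbf x',\mathbf x)$ and $(\mathbf x,\mathbf x',\mathbf x')$ gives $\omega(\mathbf x,\mathbf x)=\omega(\mathbf x,\mathbf x')=\omega(\mathbf x',\mathbf x')$. Hence

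$$
\mathrm E\sum_h\{P_h(\mathbf x)-P_h(\mathbf x')\}^2=0.
$$

Since $V_1>0$ almost surely, the term $h=1$ yields the second alternative. ∎

**Proof of Proposition 2.**

As $G_0$ is nonatomic, ties among the $\phi_j$ coincide almost surely with ties among the $Z_j$.

Suppose first that the groups exist, and fix any ordering. Let subject $i$ belong to group $g$, which has $m$ earlier members. By (7),

$$
w_{ij}(\hat\omega)=\frac{\Pr(\phi_i=\phi_j\mid\mathcal F_{i-1})}{\#\{k<i:\phi_k=\phi_j\}},\qquad 1\le j<i.
$$

Different groups almost surely share no value, so this equals $1/(\lambda_g+m)$ for $j$ in group $g$ and zero otherwise. All the weights in (6) are therefore nonrandom. They equal their means, and (4) follows.

Conversely, suppose that (4) holds in every ordering. Since $V_1<1$ almost surely, (A3) shows that $m(\{k\},S)>0$ for $k\in S$. By (8) and induction, every partition into singletons has positive probability. In particular, $\omega_{jk}<1$ for $j\ne k$.

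For distinct $j,k,l$, expression (11) shows that $\omega_{jk}>0$ implies $\omega_{jl}=\omega_{kl}$. Hence the relation "$j=k$ or $\omega_{jk}>0$" is an equivalence relation, and $\omega_{jk}$ is the same for all pairs in a class. Take the classes as groups and write the common value in group $g$ as $1/(1+\lambda_g)$. For a group with one member, set $\lambda_g=1$.

Fix $j<i$. Let $s_0>0$ be the probability that $\phi_1,\ldots,\phi_i$ are distinct, and let $s_1$ be the probability that their only tie is $\phi_j=\phi_i$. Applying (4) to subject $i$ gives $s_1/s_0=w_{ij}(\omega)/w_{i0}(\omega)$.

Now reorder these $i$ subjects so that $j$ and $i$ come first. In both events every later subject takes a new value, and under (4) the probability of doing so does not depend on the earlier values. These factors cancel in the ratio, leaving

$$
\frac{w_{ij}(\omega)}{w_{i0}(\omega)}=\frac{s_1}{s_0}=\frac{\omega_{ij}}{1-\omega_{ij}}.
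$$

The right side is $1/\lambda_g$ when $i$ and $j$ both belong to group $g$, and zero when they belong to different groups. Since the weights sum to one, (4) is the prediction rule of independent Blackwell–MacQueen sequences, one for each group. These successive conditional laws determine the joint law. ∎
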